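# Conditional Optimal Transport with Applications in Sharp Inequalities for the X-Ray and Radon Transforms

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-plane transform integrates a function on $\mathbb R^n$ over affine planes of dimension $k$. In 1997, Baernstein and Loss conjectured the value of its norm from $L^p$ to $L^q$ for all admissible exponents $1<q\le n+1$. To our knowledge, this has been confirmed only for isolated values of $q$. In this paper, we prove the conjecture for all exponents if $k\le n/2$ or $k=n-1$. This settles it for the X-ray transform and the Radon transform in every dimension. For the other values of $k$, we prove it except when $q$ is a non-integer strictly between $n/2+1$ and $k+1$. We regard the transform as the density of an observation and use transport maps that keep this observation fixed. Such conditional maps give the sharp constant for $q\le n/2+1$, and for radial functions at all exponents if $k\le n-2$. Larger exponents are reached by a rearrangement inequality for non-integer powers and, for the Radon transform, by duality.

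## 1. Introduction

In tomography, a function $f$ on $\mathbb R^n$ is observed through its $k$-plane transform
$$
Tf(V,y)=\int_V f(y+v)\,\mathrm dv,\qquad y\in V^\perp ,
$$
where $V$ runs through the Grassmannian $G$ of $k$-dimensional subspaces, $1\le k\le n-1$. For $k=1$ this is the X-ray transform, and for $k=n-1$ the Radon transform. With the rotation invariant probability measure $\nu$ on $G$, the size of the data is measured by
$$
\|Tf\|_q^q=\int_G\int_{V^\perp}|Tf(V,y)|^q\,\mathrm dy\,\mathrm d\nu(V).
$$
The operator $T$ is bounded from $L^p$ to $L^q$ for $1<q\le n+1$ and $p=nq/(n-k+kq)$, see (Christ, 1984). We parametrize these exponents by $\alpha:=n/(q-1)\in[1,\infty)$, so that
$$
q=\frac{n+\alpha}{\alpha},\qquad p=\frac{n+\alpha}{k+\alpha}. \tag{1}
$$
Baernstein and Loss (1997) conjectured that the norm is attained at $f_0(x):=(1+|x|^2)^{-(k+\alpha)/2}$. By the computation in Appendix A, their conjecture reads
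$$
\|Tf\|_q\le A\,\|f\|_p,\qquad A:=\Big(\frac{Z_k^{\,n}}{Z_n^{\,k}}\Big)^{\frac1{n+\alpha}},\qquad Z_j:=\frac{\pi^{j/2}\,\Gamma(\frac\alpha2)}{\Gamma(\frac{j+\alpha}2)} . \tag{2}
$$
The established approach expands $(Tf)^q$ into a multilinear form, rearranges, and then exploits an additional symmetry. The expansion needs an integer $q$, and such symmetries are available for $q=2$ and $q=n+1$.

Our construction has a counterpart in Bayesian inverse problems. If $X$ has density $f$, then $Tf(V,\cdot)$ is the density of the observation $Y=P_{V^\perp}X$. Chemseddine et al. (2025) compare joint laws only through couplings that leave $Y$ unchanged, so that optimal transport splits into separate problems on the fibers $\{Y=y\}$. Here the fibers are the planes over which $T$ integrates. Our maps satisfy the same restriction, for all $V$ at once: we take a single Brenier map and delete the $Y$-component of its displacement. The result is a conditional optimal map for each $V$. Its Jacobian can be integrated along every plane, and it can also be averaged over all planes through a point. These two facts give (2) for $q\le n/2+1$.

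Combining this with further arguments, we prove (2) whenever
$$
q\le \tfrac n2+1,\qquad\text{or}\qquad q\ge k+1,\qquad\text{or}\qquad q\in\mathbb N,\qquad\text{or}\qquad k=n-1 .
$$
We do not obtain (2) for non-integer $q\in(n/2+1,k+1)$ when $n/2<k\le n-2$.

**Contributions**

- We prove the Baernstein–Loss conjecture for the X-ray and Radon transforms, for all dimensions and exponents. The same holds for every $k\le n/2$.
- We show that conditional transport maps yield the sharp constant for every $k$ and $1<q\le n/2+1$. They also yield a sharp weighted inequality for fractional integrals, which covers radial functions for $k\le n-2$.
- We prove that symmetric decreasing rearrangement does not decrease $\|Tf\|_q$ for real $q\in[k+1,n+1]$.

**Related work** The boundedness of $T$ is due to Oberlin and Stein (1982) for the Radon transform, and to Drury (1984) and Christ (1984) for general $k$. Christ also proved the rearrangement inequality for integer $q$. Baernstein and Loss (1997) verified their conjecture for $q=2$, using the sharp Hardy–Littlewood–Sobolev inequality of Lieb (1983), and for $k=2$ with integer $q$, using the inequality of Bliss (1930). The endpoint $q=n+1$ was settled by Christ (2014) for $k=n-1$ and by Drouot (2014) for all $k$, and its extremizers were classified by Flock (2016). These works are closest to ours. We know of no earlier case of (2) with non-integer $q$.

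Transport proofs of sharp inequalities include those of Barthe (1998) and Cordero-Erausquin et al. (2004). For $k=1$ and $\alpha=2$, our argument is close to the proof by Serre (2018) of his inequality for divergence-free tensors. Freezing some coordinates of a Knothe–Rosenblatt map was used by Ascolani et al. (2024) for the Gibbs sampler.

In our rearrangement argument, the sliding of intervals is taken from Brascamp et al. (1974). Adding two dimensions to obtain monotonicity is an idea of Bezdek and Connelly (2002). The use of squared linear forms and determinantal expansions is inspired by Royen (2014). For the Radon transform, we rely on the random simplex inequality of Busemann (1953) and on a theorem about log-concave polynomials (Anari et al., 2024; Brändén and Huh, 2020).

**Outline of the paper** Section 2 collects notation and facts from optimal transport. In Section 3, we construct the conditional maps and treat $q\le n/2+1$. Section 4 deals with radial functions, and Section 5 with the reduction to them. The Radon transform is the subject of Section 6. The results are combined in Section 7, and Section 8 concludes. The proofs for Sections 3 to 6 are given in the appendices.

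## 2. Preliminaries

Let $n\ge2$ and $m:=n-k$, and let $p,q,\alpha$ be linked by (1). Since $|Tf|\le T|f|$, we consider only nonnegative functions. If $f_j\to f$ in $L^p$, then a subsequence converges a.e., and Fatou's lemma gives $\|Tf\|_q\le\liminf\|Tf_j\|_q$ along it. Hence it suffices to prove (2) on a dense class.

The constants in (2) have the integral representations
$$
Z_j=\int_{\mathbb R^j}(1+|x|^2)^{-\frac{j+\alpha}2}\,\mathrm dx=\int_{\{\xi\in\mathbb R^j:\,|\xi|<1\}}(1-|\xi|^2)^{\frac\alpha2-1}\,\mathrm d\xi . \tag{3}
$$
We write $P_V$ for the orthogonal projection onto $V$. For a symmetric matrix $H$, let $H_V:=P_VH|_V$. If $H$ is positive definite, then
$$
\int_G(\det H_V)^{-n/2}\,\mathrm d\nu(V)=(\det H)^{-k/2}. \tag{4}
$$
This is the formula of Furstenberg and Tzkoni (1971) for the sections of the ellipsoid $\{\langle Hx,x\rangle\le1\}$. Its scalar counterpart, with the Beta function $B$ and $a,b,\lambda,\mu>0$, is
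$$
\int_0^1\frac{\beta^{a-1}(1-\beta)^{b-1}}{(\lambda\beta+\mu(1-\beta))^{a+b}}\,\mathrm d\beta=B(a,b)\,\lambda^{-a}\mu^{-b}. \tag{5}
$$
It follows from the substitution $\beta'=\lambda\beta/(\lambda\beta+\mu(1-\beta))$.

Fix $V\in G$ and write $x=y+v$ with $y\in V^\perp$ and $v\in V$. Let $\mu_0,\mu_1$ be probability measures with finite second moments and the same marginal $P_Y$ on $V^\perp$. Their *conditional Wasserstein distance* $W_{2,Y}$ is defined like $W_2$, but only couplings under which the two $y$-components agree are admitted. By (Chemseddine et al., 2025, Proposition 1), it can be computed from the disintegrations as
$$
W_{2,Y}^2(\mu_0,\mu_1)=\int_{V^\perp}W_2^2(\mu_{0,y},\mu_{1,y})\,\mathrm dP_Y(y). \tag{6}
$$

Finally, let $\rho_0,\rho_1$ be compactly supported densities of equal mass. By (Brenier, 1991), there is a convex function $\phi:\mathbb R^n\to\mathbb R$ whose gradient pushes $\rho_0\,\mathrm dx$ forward to $\rho_1\,\mathrm dx$. By (McCann, 1997, Theorem 4.4), at a.e. point of $\{\rho_0>0\}$ the function $\phi$ is twice differentiable in the sense of Alexandrov and
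$$
\rho_0=\rho_1(\nabla\phi)\det\nabla^2\phi . \tag{7}
$$

## 3. Conditional Transport Maps

Let $f\ge0$ be continuous with compact support, normalized by $\int f^p\,\mathrm dx=Z_n$. In view of (3), there is a Brenier map $\nabla\phi$ from $f^p$ to the density $(1-|\xi|^2)^{\alpha/2-1}$ on the open unit ball. Put $H:=\nabla^2\phi$. By (7), there is a Borel set $\Omega$ of full measure in $\{f>0\}$ on which $\phi$ is twice differentiable, $|\nabla\phi|<1$, and
$$
f^p=(1-|\nabla\phi|^2)^{\frac\alpha2-1}\det H . \tag{8}
$$
In particular, $H$ is positive definite on $\Omega$.

For $V\in G$, we suppress all movement in the direction $V^\perp$ and obtain the map
$$
S_V(y+v):=y+P_V\nabla\phi(y+v).
$$
Its weighted Jacobian along the fibers is
$$
J_V:=(1-|P_V\nabla\phi|^2)^{\frac\alpha2-1}\det H_V>0\qquad\text{on }\Omega .
$$
The first proposition concerns a fixed subspace $V$.

**Proposition 1** *For every $V\in G$, the following holds.*

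*i) Let $\mu:=Z_n^{-1}f^p\,\mathrm dx$. Then $S_V$ is an optimal map for $W_{2,Y}(\mu,(S_V)_\sharp\mu)$.*

*ii) For every $y\in V^\perp$, with $\Omega_y:=\{v\in V:y+v\in\Omega\}$, we have*
$$
\int_{\Omega_y}J_V(y+v)\,\mathrm dv\le Z_k .
$$

Since all maps $S_V$ come from the same potential, we can also fix the point and vary the subspace.

**Proposition 2** *Let $\alpha\ge2$. Then, for every $x\in\Omega$,*
$$
\int_GJ_V(x)^{1-q}\,\mathrm d\nu(V)\le f(x)^{p-q}.
$$

Hölder's inequality on each fiber links the two propositions. Note that $\alpha\ge2$ means $q\le n/2+1$.

**Theorem 3** *Inequality (2) holds for all $1\le k\le n-1$ and $1<q\le n/2+1$.*

The next example shows why larger exponents need further arguments.

**Example 4** Let $\alpha<2$. Suppose that at some $x\in\Omega$ we have $\nabla\phi(x)=0$ and $H(x)$ is not a multiple of the identity. Then $V\mapsto\det H_V$ is not constant. Jensen's inequality, (4) and (8) give
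$$
\int_GJ_V^{1-q}\,\mathrm d\nu=\int_G\big((\det H_V)^{-n/2}\big)^{2/\alpha}\,\mathrm d\nu>(\det H)^{-k/\alpha}=f^{p-q}
$$
at this point, so the conclusion of Proposition 2 fails.

## 4. Radial Functions

For radial functions, $T$ becomes a fractional integral in the variable $u=|x|^2$. The construction of Section 3 then makes sense for non-integer dimensions. In this section, let $a,b,c>0$ and
$$
p=\frac{a+b+c}{a+c},\qquad q=\frac{a+b+c}{c},\qquad I_aF(v):=\int_v^\infty F(u)(u-v)^{a-1}\,\mathrm du .
$$
For $(a,b,c)=(k/2,m/2,\alpha/2)$, these are the exponents in (1).

**Proposition 5** *Assume that $c\ge1$ or $b\ge1$. Among all $F\ge0$ for which the denominator is positive and finite, the quotient*
$$
\frac{\big(\int_0^\infty (I_aF)^q\,v^{b-1}\,\mathrm dv\big)^{1/q}}{\big(\int_0^\infty F^p\,u^{a+b-1}\,\mathrm du\big)^{1/p}} \tag{9}
$$
*is maximal for $F_0(u)=(1+u)^{-(a+c)}$.*

The condition $c\ge1$ corresponds to $\alpha\ge2$ and is handled by conditional transport. The case $b\ge1$ follows because duality combined with an inversion exchanges $b$ and $c$. Thus the restriction on the exponent turns into a restriction on the codimension.

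**Corollary 6** *If $k\le n-2$, then (2) holds for all radial functions and all $1<q<\infty$.*

## 5. Rearrangement along Fibers

To reduce (2) to radial functions, we move mass only within lines parallel to a fixed direction. The basic motion slides finitely many intervals toward the origin. The following lemma controls it for powers that need not be integers.

**Lemma 7** *Let $d\in\mathbb N$, let $q\in\mathbb N\cup[d,\infty)$, and let $\Lambda\in\mathbb R^{d\times d}$ be positive definite. For $i=1,\dots,N$, let $u_i\in\mathbb R^d$, $\gamma_i\in\mathbb R$ and $\lambda_i,r_i>0$. Then*
$$
M(t):=\int_{\mathbb R^d}e^{-\langle\Lambda\ell,\ell\rangle}\Big(\sum_{i=1}^N\lambda_i\,1_{[-r_i,r_i]}\big(\langle u_i,\ell\rangle-t\gamma_i\big)\Big)^q\,\mathrm d\ell
$$
*is nonincreasing on $[0,\infty)$.*

We denote the symmetric decreasing rearrangement of a function $h$ by $h^*$. Repeated sliding gives an inequality of Brascamp–Lieb–Luttinger type.

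**Proposition 8** *Let $d,q,\Lambda$ be as in Lemma 7. Let $u_1,\dots,u_N\in\mathbb R^d\setminus\{0\}$, and let $h_1,\dots,h_N\in C_c(\mathbb R)$ be nonnegative. Then*
$$
\int_{\mathbb R^d}e^{-\langle\Lambda\ell,\ell\rangle}\Big(\sum_ih_i(\langle u_i,\ell\rangle)\Big)^q\mathrm d\ell\le\int_{\mathbb R^d}e^{-\langle\Lambda\ell,\ell\rangle}\Big(\sum_ih_i^*(\langle u_i,\ell\rangle)\Big)^q\mathrm d\ell .
$$

We apply this with $d=k+1$, the dimension of the space of affine functions on a $k$-plane. For integer $q$, the resulting statement is that of Christ (1984).

**Theorem 9** *Let $1<q\le n+1$, and assume that $q\ge k+1$ or $q\in\mathbb N$. Then $\|Tf\|_q\le\|Tf^*\|_q$ for all nonnegative $f\in C_c(\mathbb R^n)$.*

## 6. Dual Formulation for the Radon Transform

In this section, let $k=n-1$, and let $\sigma$ be the uniform probability measure on $S^{n-1}$. Functions on hyperplanes are even functions $g(\theta,t)$ on $S^{n-1}\times\mathbb R$, equipped with the measure $\mathrm d\sigma\,\mathrm dt$. The adjoint of $T$ is
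$$
T^*g(x)=\int_{S^{n-1}}g(\theta,\langle x,\theta\rangle)\,\mathrm d\sigma(\theta).
$$
The exponents dual to $p$ and $q$ are $n+\alpha$ and $r:=(n+\alpha)/n$. Thus (2) is equivalent to
$$
\|T^*g\|_{n+\alpha}\le A\,\|g\|_r\qquad\text{for all bounded } g\ge0 \text{ in } L^r. \tag{10}
$$
We now disintegrate $g^r$ with respect to the direction $\theta$. The left-hand side of (10) will be bounded in terms of the $\theta$-marginal alone, through the energy
$$
E_s(\mu):=\int_{(S^{n-1})^n}|\det(\theta_1,\dots,\theta_n)|^s\,\mathrm d\mu^{\otimes n}.
$$
Energies of this kind were studied by Bilyk et al. (2023). We use two known results.

**(B)** Let $\alpha\ge1$. Among bounded Borel sets $K\subset\mathbb R^n$ of a given volume, the integral $\int_{K^n}|\det(z_1,\dots,z_n)|^\alpha\,\mathrm dz$ is minimal for ellipsoids centered at the origin. This goes back to Busemann (1953). For this generality, see (Pfiefer, 1990; Dann et al., 2016).

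**(L)** If a homogeneous multiaffine polynomial with nonnegative coefficients is strongly log-concave, then so is the polynomial obtained by raising all its coefficients to a common power in $(0,1]$. Homogeneous real stable polynomials with nonnegative coefficients are strongly log-concave. See (Anari et al., 2024; Brändén and Huh, 2020).

**Lemma 10** *For $0\le s\le2$ and every probability measure $\mu$ on $S^{n-1}$, we have $E_s(\mu)\le E_s(\sigma)$.*

**Theorem 11** *For $k=n-1$, inequality (2) holds for $1\le\alpha\le3$, that is, for $n/3+1\le q\le n+1$.*

## 7. Sharp Constants

We can now state the main result.

**Theorem 12** *Let $1\le k\le n-1$ and $1<q\le n+1$. Assume that one of the following conditions holds:*

*i) $q\le n/2+1$,*

*ii) $k=n-1$,*

*iii) $q\ge k+1$ or $q\in\mathbb N$.*

*Then the norm of $T:L^p\to L^q$ equals the constant $A$ in (2), and it is attained at $f_0$.*

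Indeed, $f_0$ gives equality in (2) by Appendix A. Case i) is Theorem 3. In case ii), the ranges of Theorems 3 and 11 cover $(1,n+1]$. In case iii), we may therefore assume $k\le n-2$. Then Theorem 9 and Corollary 6 give
$$
\|Tf\|_q\le\|Tf^*\|_q\le A\|f^*\|_p=A\|f\|_p
$$
for nonnegative $f\in C_c(\mathbb R^n)$, which suffices.

If $k\le n/2$, then every exponent satisfies i) or iii).

**Corollary 13** *The Baernstein–Loss conjecture holds for all $1<q\le n+1$ if $k\le n/2$ or $k=n-1$. In particular, it holds for the X-ray and Radon transforms in every dimension, and for every $k$ if $n\le4$.*

## 8. Conclusions

Transport maps that fix an observation are well suited to the $k$-plane transform, because their fibers are the planes of integration. We used them to find the sharp constant for $q\le n/2+1$ and to solve the radial problem in codimension at least two. A rearrangement inequality for real powers and a dual argument then completed the proof of the Baernstein–Loss conjecture for $k\le n/2$ and $k=n-1$.

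We leave open the non-integer exponents $q\in(n/2+1,k+1)$ for $n/2<k\le n-2$. The first such case is $n=5$, $k=3$, $7/2<q<4$. By Corollary 6, it would be enough to show that radial functions determine the norm there. We have also not classified the extremizers.

## Appendix A. Equality in Equation (2)

By (3), we have $\|f_0\|_p^p=Z_n$. Substituting $v=(1+|y|^2)^{1/2}v'$ gives
$$
Tf_0(V,y)=Z_k\,(1+|y|^2)^{-\alpha/2}.
$$
Formula (3), with $j=m$ and with $\alpha$ replaced by $k+\alpha$, shows that
$$
\int_{\mathbb R^m}(1+|y|^2)^{-\frac{n+\alpha}2}\,\mathrm dy=\frac{\pi^{m/2}\,\Gamma(\frac{k+\alpha}2)}{\Gamma(\frac{n+\alpha}2)}=\frac{Z_n}{Z_k}. \tag{11}
$$
Since $\alpha q=n+\alpha$, it follows that $\|Tf_0\|_q^q=Z_k^{q-1}Z_n$. Therefore
$$
\frac{\|Tf_0\|_q}{\|f_0\|_p}=Z_k^{1-1/q}Z_n^{1/q-1/p}=A .
$$

## Appendix B. Proofs of Section 3

*Proof of Proposition 1.* The function $\psi_y:=\phi(y+\cdot)$ is convex on $V$. At every $v\in\Omega_y$ it is twice differentiable, with gradient $P_V\nabla\phi(y+v)$ and positive definite Hessian $H_V(y+v)$.

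i) The map $S_V$ fixes $y$, so it induces an admissible coupling. On the fiber over $y$ it acts as $\nabla\psi_y$, which is optimal for $W_2$ because $\psi_y$ is convex. The claim follows from (6).

ii) The map $\nabla\psi_y$ is injective on $\Omega_y$. Otherwise $\psi_y$ would be affine on a segment with endpoints in $\Omega_y$, contradicting the positivity of its Hessian there. Its values lie in the open unit ball of $V$. The area formula for approximately differentiable maps, see (Ambrosio et al., 2005, Section 5.5), and (3) yield
$$
\int_{\Omega_y}J_V(y+v)\,\mathrm dv=\int_{\nabla\psi_y(\Omega_y)}(1-|\xi|^2)^{\frac\alpha2-1}\,\mathrm d\xi\le Z_k .\qquad\blacksquare
$$

*Proof of Proposition 2.* Fix $x\in\Omega$, and put $\xi:=\nabla\phi(x)$ and $L:=\mathrm{Id}-\xi\xi^{\mathsf T}$. The matrix $L$ is positive definite, with
$$
\det L=1-|\xi|^2,\qquad \det L_V=1-|P_V\xi|^2 .
$$
Since $q-1=n/\alpha$, we have
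$$
J_V^{1-q}=\big((\det L_V)^{-n/2}\big)^{1-\frac2\alpha}\big((\det H_V)^{-n/2}\big)^{\frac2\alpha}.
$$
For $\alpha\ge2$, the two outer exponents are nonnegative and add up to one. Hölder's inequality, (4) and (8) give
$$
\int_GJ_V^{1-q}\,\mathrm d\nu\le(\det L)^{-\frac k2(1-\frac2\alpha)}(\det H)^{-\frac k\alpha}=\Big((\det L)^{\frac\alpha2-1}\det H\Big)^{-\frac k\alpha}=f^{-pk/\alpha}.
$$
By (1), we have $pk/\alpha=q-p$. $\blacksquare$

*Proof of Theorem 3.* By density and homogeneity, we may take $f$ as in Section 3. Fix $V$. For a.e. $y\in V^\perp$, the function $f(y+\cdot)$ vanishes a.e. outside $\Omega_y$. For such $y$, Hölder's inequality and Proposition 1 ii) give
$$
Tf(V,y)^q\le\Big(\int_{\Omega_y}J_V\,\mathrm dv\Big)^{q-1}\int_{\Omega_y}f^qJ_V^{1-q}\,\mathrm dv\le Z_k^{q-1}\int_{\Omega_y}f^qJ_V^{1-q}\,\mathrm dv .
$$
We integrate over $y$ and $V$, and apply Tonelli's theorem and Proposition 2:
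$$
\|Tf\|_q^q\le Z_k^{q-1}\int_\Omega f^q\int_GJ_V^{1-q}\,\mathrm d\nu\,\mathrm dx\le Z_k^{q-1}\int_\Omega f^p\,\mathrm dx=Z_k^{q-1}Z_n .
$$
By Appendix A, this is (2). $\blacksquare$

## Appendix C. Proofs of Section 4

*Proof of Proposition 5.* We have $I_aF_0(v)=B(a,c)(1+v)^{-c}$ and
$$
\int_0^\infty F_0^p\,u^{a+b-1}\,\mathrm du=B(a+b,c),\qquad\int_0^\infty(I_aF_0)^q\,v^{b-1}\,\mathrm dv=B(a,c)^qB(b,a+c). \tag{12}
$$

*The case $c\ge1$.* By density and Fatou's lemma, we may assume that $F$ is positive and continuous. We normalize it by $\int F^pu^{a+b-1}\,\mathrm du=B(a+b,c)$. Define $\tau:(0,\infty)\to(0,1)$ by
$$
\int_0^{\tau(u)}s^{a+b-1}(1-s)^{c-1}\,\mathrm ds=\int_0^uF(s)^ps^{a+b-1}\,\mathrm ds .
$$
Then $\tau$ is a $C^1$ bijection with $\tau'>0$, and
$$
F^p=(\tau/u)^{a+b-1}(1-\tau)^{c-1}\tau' . \tag{13}
$$

For $0<v<u$, put $\beta:=1-v/u$. The conditional map on the fiber over $v$ is $\zeta_v(u):=\tau(u)\beta$. It increases from $0$ to $1$ as $u$ runs through $(v,\infty)$, and its derivative is $\tau'\beta+(\tau/u)(1-\beta)$. Set
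$$
J(u,v):=(\tau/u)^{a-1}(1-\tau\beta)^{c-1}\big(\tau'\beta+(\tau/u)(1-\beta)\big).
$$
Substituting $\zeta=\zeta_v(u)$, we find
$$
\int_v^\infty J(u,v)(u-v)^{a-1}\,\mathrm du=\int_0^1\zeta^{a-1}(1-\zeta)^{c-1}\,\mathrm d\zeta=B(a,c).
$$
Hölder's inequality therefore gives
$$
I_aF(v)^q\le B(a,c)^{q-1}\int_v^\infty F^qJ^{1-q}(u-v)^{a-1}\,\mathrm du .
$$
We multiply by $v^{b-1}$, integrate, and substitute $v=u(1-\beta)$:
$$
\int_0^\infty(I_aF)^qv^{b-1}\mathrm dv\le B(a,c)^{q-1}\int_0^\infty F^qu^{a+b-1}\int_0^1J^{1-q}\beta^{a-1}(1-\beta)^{b-1}\,\mathrm d\beta\,\mathrm du . \tag{14}
$$

Here $q-1=(a+b)/c$ and $1-\tau\beta=(1-\tau)\beta+(1-\beta)$. Apply Hölder's inequality with weights $1-1/c$ and $1/c$, followed by (5). This bounds the inner integral in (14) by
$$
B(a,b)\Big[(\tau/u)^{(a-1)(a+b)}\,(1-\tau)^{a(c-1)}\,(\tau')^a(\tau/u)^b\Big]^{-1/c}.
$$
Since $(a-1)(a+b)+b=a(a+b-1)$, equation (13) shows that this equals $B(a,b)F^{-pa/c}=B(a,b)F^{p-q}$. Hence the right-hand side of (14) is at most
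$$
B(a,c)^{q-1}B(a,b)B(a+b,c)=B(a,c)^qB(b,a+c),
$$
which is the value in (12).

*The case $b\ge1$.* The exponent dual to $q$ is $q'=(a+b+c)/(a+b)$. The supremum of (9) equals the supremum over $F,g\ge0$ of
$$
R_{a,b,c}(F,g):=\frac{\iint_{0<v<u}F(u)g(v)(u-v)^{a-1}v^{b-1}\,\mathrm du\,\mathrm dv}{\big(\int F^pu^{a+b-1}\mathrm du\big)^{1/p}\big(\int g^{q'}v^{b-1}\mathrm dv\big)^{1/q'}} .
$$
The function $g_0(v):=(1+v)^{-(a+b)}$ is a multiple of $(I_aF_0)^{q-1}$. So the assertion for $(a,b,c)$ is equivalent to the statement that $(F_0,g_0)$ maximizes $R_{a,b,c}$.

Put
$$
\tilde F(\tilde u):=\tilde u^{-(a+b)}g(1/\tilde u),\qquad\tilde g(\tilde v):=\tilde v^{-(a+c)}F(1/\tilde v).
$$
The substitution $\tilde u=1/v$, $\tilde v=1/u$ turns the numerator of $R_{a,b,c}(F,g)$ into
$$
\iint_{0<\tilde v<\tilde u}\tilde F(\tilde u)\tilde g(\tilde v)(\tilde u-\tilde v)^{a-1}\tilde v^{c-1}\,\mathrm d\tilde u\,\mathrm d\tilde v .
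$$
It also gives
$$
\int F^pu^{a+b-1}\mathrm du=\int\tilde g^{\,p}\,\tilde v^{c-1}\mathrm d\tilde v,\qquad\int g^{q'}v^{b-1}\mathrm dv=\int\tilde F^{q'}\tilde u^{a+c-1}\mathrm d\tilde u .
$$
Exchanging $b$ and $c$ exchanges $p$ and $q'$, so $R_{a,b,c}(F,g)=R_{a,c,b}(\tilde F,\tilde g)$. The pair $(F_0,g_0)$ is mapped to
$$
\big((1+\tilde u)^{-(a+b)},\,(1+\tilde v)^{-(a+c)}\big),
$$
which maximizes $R_{a,c,b}$ by the first case. $\blacksquare$

*Proof of Corollary 6.* Let $f(x)=F(|x|^2)$ and $(a,b,c)=(k/2,m/2,\alpha/2)$. Polar coordinates in $V$ show that $Tf(V,y)$ is a fixed multiple of $I_aF(|y|^2)$. Polar coordinates in $V^\perp$ and $\mathbb R^n$ then show that $\|Tf\|_q/\|f\|_p$ is a fixed multiple of (9). Since $b\ge1$, this quotient is maximal for $F=F_0$, that is, for $f=f_0$. Its value there is $A$, as the computation in Appendix A is valid for all $\alpha>0$. $\blacksquare$

## Appendix D. Proofs of Section 5

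*Proof of Lemma 7.* We show that a regularized version of $M$ is a one-dimensional marginal of a nonnegative radial function on $\mathbb R^3$.

*Step 1: Regularization.* Put $D:=d+1$, $z:=(\ell,t)\in\mathbb R^D$ and $w_i:=(u_i,-\gamma_i)$ for $i\le N$. Fix $\varepsilon>0$. Choose a basis $w_{N+1},\dots,w_{N+D}$ of $\mathbb R^D$ such that
$$
\sum_{i>N}\langle w_i,z\rangle^2=\langle\Lambda\ell,\ell\rangle+\varepsilon t^2 .
$$
For $i\le N$, choose a smooth nonincreasing function $\chi_i$ on $[0,\infty)$ that equals $\lambda_i$ on $[0,r_i^2]$ and vanishes on $[r_i^2+\varepsilon,\infty)$. For $s\in[0,\infty)^{N+D}$, define
$$
\Psi(s):=e^{-\sum_{i>N}s_i}\Big(\varepsilon+\sum_{i\le N}\chi_i(s_i)\Big)^q,\qquad M_\varepsilon(t):=\int_{\mathbb R^d}\Psi\big((\langle w_i,z\rangle^2)_i\big)\,\mathrm d\ell .
$$
By dominated convergence, $M_\varepsilon(t)\to M(t)$ as $\varepsilon\to0$. It remains to prove that $M_\varepsilon$ is nonincreasing on $[0,\infty)$.

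*Step 2: Positivity.* For $I\subset\{1,\dots,N+D\}$ with $|I|=D$, let $w_I$ be the matrix with columns $w_i$, $i\in I$. Let $\partial_I:=\prod_{i\in I}\partial/\partial s_i$, and define
$$
\mathcal D:=(-1)^D\sum_{|I|=D}(\det w_I)^2\,\partial_I .
$$
If $I$ has $j$ elements in $\{1,\dots,N\}$, then
$$
(-1)^D\partial_I\Psi=q(q-1)\cdots(q-j+1)\;e^{-\sum_{i>N}s_i}\Big(\varepsilon+\sum_{i\le N}\chi_i\Big)^{q-j}\prod_{i\in I,\,i\le N}(-\chi_i').
$$
Since $j\le d+1$, the product $q(q-1)\cdots(q-j+1)$ is nonnegative when $q\ge d$ or $q\in\mathbb N$. Hence $\mathcal D\Psi\ge0$.

*Step 3: An inversion formula.* We claim that
$$
\Psi(s)=\pi^{-D}\int_{\mathbb R^D}\int_{\mathbb R^D}\mathcal D\Psi\Big(\big(s_i+\langle w_i,z'\rangle^2+\langle w_i,z''\rangle^2\big)_i\Big)\,\mathrm dz'\,\mathrm dz'' . \tag{15}
$$
First replace $\Psi$ by $e^{-\langle\kappa,s\rangle}$, where $\kappa_i\ge0$ for $i\le N$ and $\kappa_i=1$ for $i>N$. The matrix $Q:=\sum_i\kappa_iw_iw_i^{\mathsf T}$ is positive definite. By the Cauchy–Binet formula,
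$$
\mathcal De^{-\langle\kappa,s\rangle}=(\det Q)\,e^{-\langle\kappa,s\rangle}.
$$
The integral of $e^{-\langle Qz',z'\rangle-\langle Qz'',z''\rangle}$ equals $\pi^D/\det Q$. This proves (15) for these exponentials. By linearity, (15) holds for
$$
e^{-\sum_{i>N}s_i}\,\Theta(e^{-s_1},\dots,e^{-s_N}) \tag{16}
$$
whenever $\Theta$ is a polynomial.

Our function $\Psi$ has the form (16) with $\Theta\in C^\infty([0,1]^N)$, because each $\chi_i$ vanishes for large arguments. Approximate $\Theta$ by polynomials in $C^D([0,1]^N)$. An error $\delta$ in this norm changes $\mathcal D\Psi(s)$ by at most $C\delta\,e^{-\sum_{i>N}s_i}$, where $C$ depends only on the vectors $w_i$. In (15), this bound becomes an integrable Gaussian in $(z',z'')$. Hence (15) passes to the limit.

*Step 4: Rotation invariance.* Regard $(z,z',z'')$ as a $D\times3$ matrix $X$. By Steps 2 and 3,
$$
\Psi\big((\langle w_i,z\rangle^2)_i\big)=\iint\omega(X)\,\mathrm dz'\,\mathrm dz'',\qquad\omega(X):=\pi^{-D}\,\mathcal D\Psi\big((|X^{\mathsf T}w_i|^2)_i\big)\ge0 .
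$$
We have $\omega(XO)=\omega(X)$ for every orthogonal $3\times3$ matrix $O$. Integrating $\omega$ over the first $d$ rows of $X$ therefore gives a nonnegative radial function $\bar\omega(t^2+t'^2+t''^2)$ of the last row $(t,t',t'')$. By Tonelli's theorem,
$$
M_\varepsilon(t)=\int_{\mathbb R^2}\bar\omega(t^2+t'^2+t''^2)\,\mathrm dt'\,\mathrm dt''=\pi\int_{t^2}^\infty\bar\omega(s)\,\mathrm ds ,
$$
which is nonincreasing for $t\ge0$. $\blacksquare$

*Proof of Proposition 8.* Rearrangement is a contraction in $L^\infty$. By uniform approximation, it therefore suffices to treat nonnegative step functions with compact support. Up to null sets, we can write
$$
h_i=\sum_j\lambda_{ij}1_{E_{ij}},\qquad h_i^*=\sum_j\lambda_{ij}1_{E_{ij}^*}.
$$
Here $\lambda_{ij}>0$, the superlevel sets $E_{ij}$ are finite unions of disjoint closed intervals, and $E_{ij}^*$ is the centered interval of the same measure. Null sets do not affect the integrals, since $u_i\ne0$.

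We now use the sliding procedure of Brascamp et al. (1974). Multiply the centers of all intervals by a common factor $t$, keep their lengths, and decrease $t$ from $1$. By Lemma 7, the integral does not decrease. As soon as two intervals belonging to the same set $E_{ij}$ touch, merge them and start again. Each restart reduces the number of intervals, so after finitely many restarts every $E_{ij}$ has become a single interval. We then decrease $t$ to $0$ and arrive at the sets $E_{ij}^*$. $\blacksquare$

*Proof of Theorem 9.* *Step 1: Planes as graphs.* Write $\mathbb R^n=\mathbb R^{n-1}\times\mathbb R$. Almost every $V\in G$ has the form
$$
V=\{(v,\langle\ell',v\rangle):v\in V'\},
$$
where $V'\subset\mathbb R^{n-1}$ is a $k$-dimensional subspace and $\ell'\in V'$. By invariance under $O(n-1)$, the subspace $V'$ is uniformly distributed, and the conditional law of $\ell'$ is the same radial law in each $V'$. The variable
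$$
|P_Ve_n|^2=\frac{|\ell'|^2}{1+|\ell'|^2}
$$
has the Beta distribution with parameters $k/2$ and $m/2$. Hence the density of $\ell'$ is proportional to $(1+|\ell'|^2)^{-n/2}$.

The translates of $V$ are parametrized by $(y',\ell_0)$, where $y'\in\mathbb R^{n-1}$ is orthogonal to $V'$ and $\ell_0\in\mathbb R$. The map $(y',\ell_0)\mapsto y=P_{V^\perp}(y',\ell_0)$ has Jacobian $|P_{V^\perp}e_n|=(1+|\ell'|^2)^{-1/2}$. The volume element of the graph is $(1+|\ell'|^2)^{1/2}\,\mathrm dv$. With $\eta:=(n+1-q)/2\ge0$, we obtain
$$
\|Tf\|_q^q=C_{n,k}\iint\bigg[\int_{V'\times\mathbb R}\frac{\big(\int_{V'}f(y'+v,\langle\ell',v\rangle+\ell_0)\,\mathrm dv\big)^q}{(1+|\ell'|^2)^{\eta}}\,\mathrm d\ell'\,\mathrm d\ell_0\bigg]\mathrm dy'\,\mathrm dV' . \tag{17}
$$

*Step 2: One Steiner symmetrization.* Let $f^{\mathrm s}(x',\cdot):=f(x',\cdot)^*$. This function is again continuous with compact support. Fix $V'$ and $y'$, identify $V'$ with $\mathbb R^k$, and put $\ell:=(\ell',\ell_0)\in\mathbb R^{k+1}$. For $\delta>0$, apply Proposition 8 with $d=k+1$ to
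$$
u_i=(v_i,1),\qquad h_i=\delta^kf(y'+v_i,\cdot),\qquad v_i\in\delta\mathbb Z^k .
$$
Only finitely many $h_i$ are nonzero. As $\delta\to0$, the Riemann sums converge pointwise and boundedly in $\ell$. Consequently,
$$
\int e^{-\langle\Lambda\ell,\ell\rangle}\Big(\int f(y'+v,\langle\ell',v\rangle+\ell_0)\,\mathrm dv\Big)^q\mathrm d\ell
$$
does not decrease when $f$ is replaced by $f^{\mathrm s}$. By monotone convergence, this remains true for positive semidefinite $\Lambda$.

If $\eta=0$, we take $\Lambda=0$. If $\eta>0$, we use
$$
(1+|\ell'|^2)^{-\eta}=\frac1{\Gamma(\eta)}\int_0^\infty s^{\eta-1}e^{-s}e^{-s|\ell'|^2}\,\mathrm ds .
$$
In both cases, (17) gives $\|Tf\|_q\le\|Tf^{\mathrm s}\|_q$. By rotation invariance, this holds for Steiner symmetrization in every direction.

*Step 3: Iteration.* There is a sequence of successive Steiner symmetrizations $f_j$ of $f$ that converges uniformly to $f^*$, see (Burchard and Fortier, 2013, Corollary 2.3). Their supports lie in a fixed ball, so $\|Tf_j\|_q\to\|Tf^*\|_q$. By Step 2, we have $\|Tf\|_q\le\|Tf_j\|_q$ for every $j$. $\blacksquare$

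## Appendix E. Proofs of Section 6

*Proof of Lemma 10.* The case $s=0$ is trivial, so let $0<s\le2$. For unit vectors $\theta_1,\dots,\theta_N$ spanning $\mathbb R^n$, the polynomial
$$
\det\Big(\sum_i\lambda_i\theta_i\theta_i^{\mathsf T}\Big)=\sum_{|I|=n}(\det\theta_I)^2\prod_{i\in I}\lambda_i
$$
is real stable. Applying (L) with the power $s/2$, we find that
$$
\sum_{|I|=n}|\det\theta_I|^s\prod_{i\in I}\lambda_i=\frac1{n!}\,E_s\Big(\sum_i\lambda_i\delta_{\theta_i}\Big)
$$
is log-concave on $[0,\infty)^N$. Hence, for $t\in(0,1)$,
$$
E_s((1-t)\mu_0+t\mu_1)\ge E_s(\mu_0)^{1-t}E_s(\mu_1)^t
$$
for finitely supported probability measures. Since $E_s$ is weakly continuous, this holds for all probability measures.

Thus the set of probability measures $\mu'$ with $E_s(\mu')\ge E_s(\mu)$ is convex and weakly closed. It contains all rotations of $\mu$, and therefore their Haar average $\sigma$. $\blacksquare$

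*Proof of Theorem 11.* Let $g\in L^r$ be bounded, nonnegative and Borel. For $x\in\mathbb R^n$, let $K_x$ be the star-shaped set with radial function $\theta\mapsto g(\theta,\langle x,\theta\rangle)^{1/n}$. Its volume is $T^*g(x)$ times the volume of the unit ball. Writing (B) in polar coordinates gives
$$
T^*g(x)^{n+\alpha}\le C\int\prod_{i=1}^ng(\theta_i,\langle x,\theta_i\rangle)^r\,|\det(\theta_1,\dots,\theta_n)|^\alpha\,\mathrm d\sigma^{\otimes n}. \tag{18}
$$
Here $C$ depends only on $n$ and $\alpha$, and equality holds whenever $K_x$ is a centered ellipsoid.

Let $w(\theta):=\int_{\mathbb R}g(\theta,t)^r\,\mathrm dt$. For linearly independent $\theta_1,\dots,\theta_n$, the substitution $t_i=\langle x,\theta_i\rangle$ shows that
$$
\int_{\mathbb R^n}\prod_{i=1}^ng(\theta_i,\langle x,\theta_i\rangle)^r\,\mathrm dx=\frac{w(\theta_1)\cdots w(\theta_n)}{|\det(\theta_1,\dots,\theta_n)|}.
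$$
We integrate (18) over $x$ and apply Lemma 10 with $s=\alpha-1\in[0,2]$. Since $E_s$ is homogeneous of degree $n$ and $rn=n+\alpha$, we obtain
$$
\|T^*g\|_{n+\alpha}^{n+\alpha}\le C\,E_{\alpha-1}(w\sigma)\le C\,E_{\alpha-1}(\sigma)\,\|g\|_r^{n+\alpha}. \tag{19}
$$

To identify the constant, take $g_0(\theta,t)=(1+t^2)^{-n/2}$. Then $K_x=\{z:|z|^2+\langle x,z\rangle^2\le1\}$ is a centered ellipsoid, and $w$ is constant. So equality holds throughout (19). Moreover, $T^*g_0(x)=(1+|x|^2)^{-1/2}$. By (3) and (11),
$$
\|T^*g_0\|_{n+\alpha}^{n+\alpha}=Z_n,\qquad\|g_0\|_r^{n+\alpha}=\Big(\frac{Z_n}{Z_{n-1}}\Big)^n .
$$
Therefore $C\,E_{\alpha-1}(\sigma)=Z_{n-1}^n/Z_n^{n-1}=A^{n+\alpha}$, which proves (10). $\blacksquare$

## References

L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2005.

N. Anari, K. Liu, S. Oveis Gharan, and C. Vinzant. Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid. *Annals of Mathematics*, 199:259–299, 2024.

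F. Ascolani, H. Lavenant, and G. Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv preprint, 2024.

A. Baernstein II and M. Loss. Some conjectures about $L^p$ norms of $k$-plane transforms. *Rendiconti del Seminario Matematico e Fisico di Milano*, 67:9–26, 1997.

F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Inventiones Mathematicae*, 134:335–361, 1998.

K. Bezdek and R. Connelly. Pushing disks apart: the Kneser–Poulsen conjecture in the plane. *Journal für die reine und angewandte Mathematik*, 553:221–236, 2002.

D. Bilyk, D. Ferizović, A. Glazyrin, R. Matzke, J. Park, and O. Vlasiuk. Optimal measures for multivariate geometric potentials. arXiv preprint, 2023.

G. A. Bliss. An integral inequality. *Journal of the London Mathematical Society*, 5:40–46, 1930.

P. Brändén and J. Huh. Lorentzian polynomials. *Annals of Mathematics*, 192:821–891, 2020.

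H. J. Brascamp, E. H. Lieb, and J. M. Luttinger. A general rearrangement inequality for multiple integrals. *Journal of Functional Analysis*, 17:227–237, 1974.

Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Communications on Pure and Applied Mathematics*, 44:375–417, 1991.

A. Burchard and M. Fortier. Random polarizations. *Advances in Mathematics*, 234:550–573, 2013.

H. Busemann. Volume in terms of concurrent cross-sections. *Pacific Journal of Mathematics*, 3:1–12, 1953.

J. Chemseddine, P. Hagemann, G. Steidl, and C. Wald. Conditional Wasserstein distances with applications in Bayesian OT flow matching. *Journal of Machine Learning Research*, 26, 2025. arXiv:2403.18705.

M. Christ. Estimates for the $k$-plane transform. *Indiana University Mathematics Journal*, 33:891–910, 1984.

M. Christ. Extremizers of a Radon transform inequality. In *Advances in Analysis: The Legacy of Elias M. Stein*. Princeton University Press, 2014.

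D. Cordero-Erausquin, B. Nazaret, and C. Villani. A mass-transportation approach to sharp Sobolev and Gagliardo–Nirenberg inequalities. *Advances in Mathematics*, 182:307–332, 2004.

S. Dann, G. Paouris, and P. Pivovarov. Bounding marginal densities via affine isoperimetry. *Proceedings of the London Mathematical Society*, 113:140–162, 2016.

A. Drouot. Sharp constant for a $k$-plane transform inequality. *Analysis & PDE*, 7:1237–1252, 2014.

S. W. Drury. Generalizations of Riesz potentials and $L^p$ estimates for certain $k$-plane transforms. *Illinois Journal of Mathematics*, 28:495–512, 1984.

T. C. Flock. Uniqueness of extremizers for an endpoint inequality of the $k$-plane transform. *Journal of Geometric Analysis*, 26:570–602, 2016.

H. Furstenberg and I. Tzkoni. Spherical functions and integral geometry. *Israel Journal of Mathematics*, 10:327–338, 1971.

E. H. Lieb. Sharp constants in the Hardy–Littlewood–Sobolev and related inequalities. *Annals of Mathematics*, 118:349–374, 1983.

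R. J. McCann. A convexity principle for interacting gases. *Advances in Mathematics*, 128:153–179, 1997.

D. M. Oberlin and E. M. Stein. Mapping properties of the Radon transform. *Indiana University Mathematics Journal*, 31:641–650, 1982.

R. E. Pfiefer. Maximum and minimum sets for some geometric mean values. *Journal of Theoretical Probability*, 3:169–179, 1990.

T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East Journal of Theoretical Statistics*, 48:139–145, 2014.

D. Serre. Divergence-free positive symmetric tensors and fluid dynamics. *Annales de l'Institut Henri Poincaré C*, 35:1209–1234, 2018.
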